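\documentclass[a4paper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\br}{\mathbf r}

\title{A short proof of the rejection of recessive alternatives in biased networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the multipolar opinion model of Bakovi\'c, Ohlin, Como and Tegling, two or more agents on a connected graph filter their neighbors' opinions through fixed biases and normalize the result. The main theorem on this model concerns a set of alternatives that every agent's bias ranks strictly below all the others. It states that these alternatives die out for almost all initial opinions. We prove this by dividing two linear bounds: the normalization cancels, and the largest odds of the disfavored set shrink at each step by an explicit constant factor. The resulting exponential bound is attained in homogeneous networks. We also identify the exceptional initial opinions exactly. Finally, a weighted form of the argument needs only a condition on pairs of neighbors, and makes the known local stability result for two agents and two alternatives almost global.
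\end{abstract}

\section{Introduction}

People who divide their attention between several news sources may disagree about which is best and still agree about which are worst. One would expect the sources that nobody favors to lose their audience, however popular they were at first. Bakovi\'c, Ohlin, Como and Tegling~\cite{BOCT} introduced a nonlinear network model of such choices and showed that it behaves in this way. If every agent's bias ranks a set of alternatives strictly below the remaining ones, that set is rejected for almost all initial opinions~\cite[Prop.~6]{BOCT}. This is their main convergence result for general networks.

The only nonlinearity in the model is a normalization, which depends on the agent and on the state. Most of the original proof is spent handling it. Our observation is that it need not be handled at all, since it cancels in the \emph{odds} of the disfavored alternatives against the rest. The theorem then follows from an upper bound on the numerator of the odds and a lower bound on the denominator.

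\subsection{Related work}

The only earlier proof we know of is the one in~\cite{BOCT}. It considers the largest share $V$ that any agent gives to the disfavored set. The increment of $V$ is brought to a common denominator, and its sign is reduced to one inequality per neighbor. That inequality is then rescaled, rearranged and checked factor by factor. This shows that $V$ decreases strictly while $0<V<1$. Convergence follows from the Lyapunov principle, with no rate. We take from~\cite{BOCT} the function $V$ and the idea of comparing with each agent's smallest bias outside the disfavored set. Chen et al.~\cite[Thm.~1]{Chen} similarly estimate the increment of a maximum, and obtain exponential convergence in a scalar model of biased assimilation when all agents start on the same side.

Removing a normalization by taking ratios is an old device. It is standard for selection models in population genetics (see~\cite{Burger} for background on these) and in social learning~\cite{Lalitha}. Vojnovi\'c~\cite{Vojnovic} uses log-odds to study preference dynamics on networks, and his results include convergence to a unanimously dominant response. In the relevant dynamics of~\cite{Lalitha,Vojnovic}, beliefs are pooled geometrically, which averages the log-odds. In~\cite{BOCT} they are pooled arithmetically, so this identity is lost. We show that a linear inequality for the largest odds takes its place. The weighted maximum of ratios in Section~\ref{sec:pairs} is modeled on the Collatz--Wielandt bound for nonnegative matrices.

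\subsection{Contributions and paper outline}

The main contribution is the proof of Proposition~\ref{prop:main}. It gives~\cite[Prop.~6]{BOCT} under the same hypotheses and adds a rate. It uses no lemma, no stability theorem and no compactness argument. The other results are supplements on which it does not depend. They describe the exceptional initial states, relax the hypothesis to a condition on each edge, and strengthen the two-agent result~\cite[Prop.~8]{BOCT}.

Section~\ref{sec:model} recalls the model and Section~\ref{sec:analysis} contains the proofs. Section~\ref{sec:examples} evaluates the results in examples, one of which attains the rate, and Section~\ref{sec:conclusions} concludes.

\section{The Model}\label{sec:model}

\subsection{Notation and Preliminaries}

Throughout, $\mathcal G$ is a simple, undirected, connected graph on $n\ge2$ agents. Agent $i$ has neighborhood $\cN_i$ and degree $n_i=|\cN_i|\ge1$. The alternatives form the set $\cK=\{1,\dots,k\}$. For $\mathbf z\in\mathbb R^k$ and $\mathcal S\subseteq\cK$ we write $z_{\mathcal S}=\sum_{\ell\in\mathcal S}z_\ell$. Opinions lie in the simplex
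\[
\Delta^{k-1}=\{\mathbf z\in\mathbb R^k_{\ge0}: z_{\cK}=1\},
\]
and ``almost all'' refers to Lebesgue measure on $(\Delta^{k-1})^n$. A superscript $+$ marks the value of a quantity one step later.

\subsection{Model Setup}

Agent $i$ has an opinion $\bx^i\in\Delta^{k-1}$ and a fixed bias $\br^i\in\mathbb R^k_{\ge0}$. The update rule of~\cite{BOCT} is
\begin{equation}\label{eq:update}
(\bx^i)^+=\frac{\by^i}{\lVert\by^i\rVert_1},
\qquad
y^i_\ell=x^i_\ell+r^i_\ell\sum_{j\in\cN_i}x^j_\ell .
\end{equation}
It is well defined because $\lVert\by^i\rVert_1\ge1$.

Given a partition of $\cK$ into nonempty sets $\cL$ and $\cD$, let
\[
a_i=\max_{\ell\in\cL}r^i_\ell,\qquad
b_i=\min_{\ell\in\cD}r^i_\ell,\qquad
V=\max_i x^i_{\cL}.
\]
We write $V(t)$ for the value of $V$ at time $t$.

\begin{definition}
The set $\cL$ is \emph{recessive} if $a_i<b_i$ for every agent $i$.
\end{definition}

\begin{remark}
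In~\cite{BOCT} the name is reserved for the largest such set, which may be empty. We do not need maximality, and for the empty set there is nothing to prove. The assumption $n\ge2$ is implicit in~\cite[Prop.~6]{BOCT}, since a lone agent never changes its opinion.
\end{remark}

\section{Analysis}\label{sec:analysis}

\subsection{Rejection of recessive alternatives}

\begin{proposition}\label{prop:main}
Let $\cL$ be recessive, so that
\[
q:=\max_i\frac{1+n_ia_i}{1+n_ib_i}<1 .
\]
If $V(0)<1$, then for all $t\ge0$ we have $V(t)<1$ and
\begin{equation}\label{eq:rate}
\frac{V(t)}{1-V(t)}\le q^t\,\frac{V(0)}{1-V(0)} .
\end{equation}
In particular, for almost all initial values, $x^i_\ell(t)\to0$ for every agent $i$ and every $\ell\in\cL$.
\end{proposition}

\begin{proof}
Suppose $V<1$. Every agent $j$ has $x^j_{\cL}\le V$ and $x^j_{\cD}\ge1-V$. Hence, for every $i$,
\begin{align}
y^i_{\cL}&\le x^i_{\cL}+a_i\sum_{j\in\cN_i}x^j_{\cL}\le(1+n_ia_i)\,V,\label{eq:upper}\\
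y^i_{\cD}&\ge x^i_{\cD}+b_i\sum_{j\in\cN_i}x^j_{\cD}\ge(1+n_ib_i)(1-V).\label{eq:lower}
\end{align}
Choose $i$ with $(x^i_{\cL})^+=V^+$. Then $V^+<1$ because $y^i_{\cD}>0$. As normalization preserves ratios,
\[
\frac{V^+}{1-V^+}=\frac{y^i_{\cL}}{y^i_{\cD}}\le q\,\frac{V}{1-V},
\]
and \eqref{eq:rate} follows by induction. Finally, $V(0)=1$ places some agent on a proper face of the simplex, and such initial values form a null set.
\end{proof}

This is the whole proof of~\cite[Prop.~6]{BOCT}, on the same domain $V<1$ as the original. That result is phrased in terms of fixed points. By~\eqref{eq:rate}, any fixed point that lies in this domain, or is approached from it, has $x^i_\ell=0$ for all $i$ and all $\ell\in\cL$. Neither statement asserts that the opinions within $\cD$ converge.

\begin{remark}\label{rem:switching}
The proof uses only one property of the graph, namely that every agent has a neighbor. Moreover, $(1+ma_i)/(1+mb_i)$ decreases in $m$. Thus \eqref{eq:rate} holds with $\max_i(1+a_i)/(1+b_i)$ in place of $q$, even on directed and time-varying graphs, provided that every agent listens to someone at every step.
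\end{remark}

\subsection{Exceptional initial values and fixed points}

Connectivity lets us say exactly when rejection fails. Call a state \emph{confined to $\cL$} if $x^i_{\cD}=0$ for all $i$.

\begin{lemma}\label{lem:spread}
Suppose $b_i>0$ for all $i$. A trajectory that starts confined to $\cL$ remains so. Every other trajectory has $V(n-1)<1$.
\end{lemma}

\begin{proof}
By \eqref{eq:update}, an alternative that has zero weight for all agents keeps zero weight. This is the first claim. By the first inequality in \eqref{eq:lower}, which holds for any partition and any state, $(x^i_{\cD})^+>0$ whenever $i$ or one of its neighbors gives positive weight to $\cD$. Positive weight therefore reaches every agent within $n-1$ steps.
\end{proof}

\begin{corollary}\label{cor:basin}
Let $\cL$ be recessive. Then $V(t)\to0$ if and only if the initial state is not confined to $\cL$. Every fixed point either has $V=0$ or is confined to $\cL$.
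\end{corollary}

\begin{proof}
Since $b_i>a_i\ge0$, Lemma~\ref{lem:spread} applies. A confined trajectory has $V(t)=1$ for all $t$. To any other, apply Proposition~\ref{prop:main} from time $n-1$. The second claim is the case of a constant trajectory.
\end{proof}

\subsection{A condition on pairs of neighbors}\label{sec:pairs}

If the odds are weighted, an agent may prefer $\cL$, as long as each of its neighbors has a stronger preference for $\cD$. Every recessive set satisfies the following hypothesis.

\begin{proposition}\label{prop:pairs}
Suppose that $a_ia_j<b_ib_j$ for every edge $\{i,j\}$. Then the set $\{V=0\}$ is Lyapunov stable, and $V(t)\to0$ exponentially from every initial state not confined to $\cL$, at a rate that may depend on that state.
\end{proposition}

\begin{proof}
The hypothesis forces $b_i>0$ for all $i$. By Lemma~\ref{lem:spread} it suffices to treat $V(0)<1$. Choose numbers $w_i>\sqrt{a_i/b_i}$ close enough to these bounds that $\theta$, the maximum of $w_iw_j$ over all edges, is less than $1$. For $j\in\cN_i$ we then have $a_iw_j\le b_iw_i^2w_j\le\theta b_iw_i$. For a state with $V<1$, put
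\[
W=\max_i\frac{x^i_{\cL}}{w_i\,x^i_{\cD}},
\qquad
s_i=b_i\sum_{j\in\cN_i}x^j_{\cD}.
\]
The first inequalities in \eqref{eq:upper} and \eqref{eq:lower} give
\[
y^i_{\cL}\le Ww_i\,(x^i_{\cD}+\theta s_i),
\qquad
y^i_{\cD}\ge x^i_{\cD}+s_i>0 .
\]
So $V^+<1$. Dividing, and using $x^i_{\cD}\le1$, we obtain
\begin{equation}\label{eq:weighted}
W^+\le W\max_i\Bigl(1-(1-\theta)\frac{s_i}{1+s_i}\Bigr).
\end{equation}
Thus $W$ never increases, and $x^j_{\cD}(t)\ge1/(1+w_jW(0))$ for all $j$ and $t$. The $s_i$ are therefore bounded away from zero, and \eqref{eq:weighted} makes $W$ decay exponentially. Convergence and stability carry over to $V$ because
\[
\frac{V}{\max_iw_i}\le W\le\frac{V}{(1-V)\min_iw_i}. \qedhere
\]
\end{proof}

\subsection{Almost global stability for $n=2$, $k=2$}

For two agents and two alternatives, write $\br^i=[\alpha_i\;\beta_i]^\top$ and describe the state by $(x^1_1,x^2_1)\in[0,1]^2$. The local stability of the fixed points $(0,0)$ and $(1,1)$ is determined in~\cite[Prop.~8]{BOCT} by linearization. We recover that result together with the basins of attraction.

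\begin{corollary}\label{cor:two}
Let $n=k=2$.
\begin{itemize}
\item[(i)] If $\alpha_1\alpha_2<\beta_1\beta_2$, then $(0,0)$ is asymptotically stable and attracts every state except $(1,1)$, which is unstable.
\item[(ii)] If $\alpha_1\alpha_2>\beta_1\beta_2$, the same holds with $(0,0)$ and $(1,1)$ exchanged.
\item[(iii)] If $\alpha_1\alpha_2=\beta_1\beta_2$, there is a continuum of fixed points.
\end{itemize}
\end{corollary}

\begin{proof}
For (i), apply Proposition~\ref{prop:pairs} with $\cL=\{1\}$. The only confined state is $(1,1)$, and it is unstable because all other trajectories tend to $(0,0)$. For (ii), take $\cL=\{2\}$.

For (iii), a state with finite odds $u_i=x^i_1/x^i_2$ is fixed exactly when $y^i_1x^i_2=y^i_2x^i_1$ for $i=1,2$, that is, when
\[
\alpha_1u_2=\beta_1u_1,\qquad \alpha_2u_1=\beta_2u_2 .
\]
This linear system is singular, so it has a nonzero solution. The biases are nonnegative, so taking absolute values gives a nonnegative solution. Its positive multiples are the odds of distinct fixed points.
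\end{proof}

\section{Numerical examples}\label{sec:examples}

\subsection{A Network Attaining the Rate}

Let $\mathcal G$ be regular. Give all agents the same initial opinion, with $V(0)<1$, and the same bias, equal to $a$ on $\cL$ and to $b>a$ on $\cD$. The agents then agree at all times, and \eqref{eq:upper} and \eqref{eq:lower} are equalities. So is \eqref{eq:rate}, and hence $q$ cannot be lowered in general.

For instance, a ring with $\br^i=[0.6\;\,0.4]^\top$ has $q=9/11$. If all agents start at $[0.5\;\,0.5]^\top$, then $x^i_2(t)=9^t/(9^t+11^t)$.

\subsection{Conflicting Biases}

The polarization experiment in~\cite{BOCT} uses the biases $[0.8\;\,0.09\;\,0.11]^\top$ and $[0.11\;\,0.09\;\,0.8]^\top$. Here $\cL=\{2\}$ is recessive, and Remark~\ref{rem:switching} gives $q\le109/111$. This bound holds for any network and any placement of the two biases, whether or not the agents polarize between alternatives 1 and 3.

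The two-agent example in~\cite{BOCT} with $\br^1=[0.7\;\,0.3]^\top$ and $\br^2=[0.45\;\,0.55]^\top$ has no nonempty recessive set. However, $\alpha_1\alpha_2=0.315$ exceeds $\beta_1\beta_2=0.165$. By Corollary~\ref{cor:two}, the convergence to alternative 1 simulated there occurs from every initial state other than $(0,0)$.

\section{Conclusions}\label{sec:conclusions}

The rejection of a recessive set in the multipolar model follows from a single division, once opinions are measured by their odds. The same calculation gives an exponential rate, and with weights it extends to biases satisfying $a_ia_j<b_ib_j$ on every edge. We have not addressed whether opinions converge among the surviving alternatives, nor which condition on the biases is both necessary and sufficient for rejection on a general graph.

\begin{thebibliography}{9}

\bibitem{BOCT}
L.~Bakovi\'c, D.~Ohlin, G.~Como, and E.~Tegling, ``Multipolar opinion evolution in biased networks,'' \emph{IEEE Control Syst. Lett.}, vol.~8, pp.~1054--1059, 2024. Numbering follows arXiv:2403.03913.

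\bibitem{Chen}
Z.~Chen, J.~Qin, B.~Li, H.~Qi, P.~Buchhorn, and G.~Shi, ``Dynamics of opinions with social biases,'' arXiv:1802.01052, 2018.

\bibitem{Burger}
R.~B\"urger, ``A survey on migration-selection models in population genetics,'' arXiv:1309.2576, 2013.

\bibitem{Lalitha}
A.~Lalitha, T.~Javidi, and A.~D. Sarwate, ``Social learning and distributed hypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~9, pp.~6161--6179, 2018.

\bibitem{Vojnovic}
M.~Vojnovi\'c, ``Aggregation rules induced by KL-regularised preference dynamics on networks,'' arXiv:2611.30941, 2026.

\end{thebibliography}

\end{document}
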